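# Clustering dynamics in normalised generalised gamma populations with a random index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ from a normalised generalised gamma prior of index $\alpha$ has order $n^\alpha$ clusters. We study the actual number of clusters in the associated stationary Moran model when $\alpha$ has a hyperprior on a compact subinterval of $(0,1)$, with a density of bounded variation that is bounded away from zero. Although different indices give mutually singular priors, the cluster sizes have relaxation time of exact order $n^2$. The number of clusters divided by $n^\alpha$ needs order $n^2/(\log n)^{2/\alpha}$ steps to move, and on that scale it converges to an explicit geometric fractional Brownian motion with random parameters. On the scale $n^2$ the growth exponent itself moves. It converges to a continuous stationary process whose local Hölder exponent is half its current value, and which is neither Markov nor a semimartingale. For a finitely supported hyperprior, the limiting exponent is instead constant in time.

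## 1 Introduction

In Bayesian nonparametric mixture modelling, a prior is often chosen for the rate at which it creates clusters. Under the normalised generalised gamma prior $\mathrm{GG}(\beta,\alpha)$ of Lijoi et al. (2007), the number $K_n$ of distinct values in a sample of size $n$ satisfies $K_n/n^\alpha\to S$, where $S$ is a positive random variable called the $\alpha$-diversity. The index $\alpha$ is seldom known, which leads to the hierarchy
$$
\alpha\sim\nu,\qquad P\mid\alpha\sim \mathrm{GG}(\beta,\alpha),\qquad X_i\mid P\overset{iid}{\sim}P. \tag{1}
$$

For known $\alpha$, Ruggiero and Sordello (2016) let the sample evolve as a Moran population, in which each step redraws a randomly chosen $X_i$ from its full conditional distribution. The number of clusters is not Markov along this chain. They obtain a Markov approximation by replacing the number of singletons with $\alpha K_n$ and expanding the urn weights. Divided by $n^\alpha$ and run for $n^{1+\alpha}t$ steps, the approximation converges to the nonstationary diffusion $\mathrm dS=\beta S^{-1/\alpha}\mathrm dt+\sqrt{2\alpha S}\,\mathrm dB$, which they in turn approximate by stationary diffusions. The number of clusters is thus described by a fixed power of $n$ times a diffusion.

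Here we show that no description of this kind extends to the actual number of clusters under (1), and we find what replaces it. We assume that the chain is stationary and that $\nu$ is *regular*: it has a density on some $[a,b]\subset(0,1)$ which is of bounded variation and bounded away from zero. Uniform and truncated beta laws are examples. Let $K_n(m)$ be the number of clusters after $m$ steps, and let $\alpha$ and $S$ refer to the initial sample. Theorem 5.3 states that
$$
\frac{K_n\big(\lfloor n^2(\log n)^{-2/\alpha}\,t\rfloor\big)}{n^\alpha}\ \xrightarrow{d}\ S\exp\Big\{\frac{\sin\pi\alpha}{\pi}\sqrt{\frac2S}\;B_\alpha(t)\Big\}, \tag{2}
$$
where $B_\alpha$ is a fractional Brownian motion with Hurst index $\alpha/2$. In particular, $n^2(\log n)^{-2/\alpha}$ is a sharp lower bound on the time needed to change $K_n$ by a constant factor.

One might expect the exponent to be conserved, since a large sample all but determines $\alpha$. It is not. The ratio $\log K_n(\lfloor n^2t\rfloor)/\log n$ converges to a stationary process $A(t)$ with marginal $\nu$ and exponentially decaying correlations (Theorem 4.3). Its local Hölder exponent at time $t$ is $A(t)/2$, and it is neither Markov nor a semimartingale (Theorem 6.1). The relaxation time of the cluster sizes is of order $n^2$ (Theorem 3.3). Some condition on $\nu$ is necessary, because $A$ is constant when $\nu$ is supported by a finite grid.

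The mechanism is that raising all frequencies to a common power changes the index, and this deformation has finite energy for the Moran dynamics. It is also the gradient flow of the Shannon entropy. This gives a bound on the drift of the entropy, which leads to an Abel integral equation for the index.

Limits of the approximating chain were obtained earlier by Ruggiero et al. (2013) and Ruggiero (2014) for the normalised inverse Gaussian and Pitman–Yor priors. For the exact Pitman–Yor chain, the frequencies converge on the scale $n^2$ to the diffusion of Petrov (2009); see Ruggiero and Walker (2009), and Feng and Sun (2026) for related models. The closest results on exact diversity dynamics are those of Forman et al. (2022, 2023). They prove that the diversity of this diffusion is continuous, using Hölder estimates of every order below $\alpha/2$. All these works keep $\alpha$ fixed. Hyperpriors on the Pitman–Yor index have been studied for static samples, for example by Franssen and van der Vaart (2022). Processes whose regularity is a function of their value were constructed by Barrière et al. (2012), who call them self-regulating.

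## 2 Preliminaries on normalised generalised gamma priors with a random index

Fix $\beta>0$, $0<a<b<1$ and a probability measure $\nu$ on $[a,b]$. Regularity of $\nu$ is assumed only where stated. We write $\mathbb P_\alpha$ for the law given $\alpha$, $\mathbb P$ for the unconditional law, and $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. The notation $U=O_*(\theta)$ means that $(\mathbb E_\alpha|U|^q)^{1/q}\le C_q\theta$ for every $q<\infty$, uniformly in $\alpha\in[a,b]$ and in the other variables.

Given $\alpha$, let $J=(J_i)$ be a Poisson process on $(0,\infty)$ with intensity
$$
\rho_\alpha(x)=\frac{\alpha\beta}{\Gamma(1-\alpha)}\,x^{-1-\alpha}e^{-x}.
$$
Set $T=\sum_iJ_i$, $p_i=J_i/T$ and $S=\beta T^{-\alpha}$. Placing the weights $p_i$ at i.i.d. points from a fixed nonatomic law gives $P\sim\mathrm{GG}(\beta,\alpha)$. Since $\mathbb E_\alpha e^{-\lambda T}=\exp\{\beta-\beta(1+\lambda)^\alpha\}$ for $\lambda\ge-1$, both $T^{\pm1}$ and $S^{\pm1}$ are $O_*(1)$. We will use the Mecke formula and the Poisson Poincaré inequality (Last and Penrose, 2018, Chapters 4 and 18):
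$$
\begin{aligned}
\mathbb E_\alpha\sum_i f(J_i,J)&=\mathbb E_\alpha\int f(x,J\cup\{x\})\rho_\alpha(x)\,\mathrm dx,\\
\operatorname{Var}_\alpha F(J)&\le \mathbb E_\alpha\int\big(F(J\cup\{x\})-F(J)\big)^2\rho_\alpha(x)\,\mathrm dx.
\end{aligned}\tag{3}
$$

For a probability vector $z$ and a function $\phi$ with $\phi(0)=0$, put
$$
\langle\phi\rangle(z)=\sum_i\phi(z_i),\qquad \Phi_u(z)=\sum_i(1-e^{-z_i/u}).
$$
Thus $\Phi_u$ is a smoothed count of the frequencies above $u$. It is $u^{-1}$-Lipschitz for the $\ell^1$ norm $|\cdot|_1$, it is at least $1/3$ when $u\le2$, and
$$
\#\{i:z_i\ge u\}\le2\Phi_u,\qquad \sum_{z_i\le u}z_i\le2u\Phi_u,\qquad \sum_i z_ie^{-z_i/u}\le u\Phi_u. \tag{4}
$$

Part (ii) of the next result is the generalised gamma counterpart of a limit theorem of Wang (2026) for Pitman–Yor frequencies.

**Proposition 2.1.** *Let $y(u)=u^\alpha\Phi_u(p)-S$ for $u>0$.*

*(i) Both $y(u)$ and $uy'(u)$ are $O_*(u^{\alpha/2})$.*

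*(ii) Let $h\to0$ and $\alpha\to\alpha_0$. Under $\mathbb P_\alpha$, the pair $(S,h^{-\alpha/2}y(h\,\cdot))$ converges in distribution to $(S_0,\sqrt{S_0}\,y_0)$, locally uniformly on $(0,\infty)$. Here $S_0$ has the law of $S$ under $\mathbb P_{\alpha_0}$, and $y_0$ is an independent centred Gaussian process with covariance*
$$
u^{\alpha_0}+v^{\alpha_0}-(u+v)^{\alpha_0}=\frac{\alpha_0}{\Gamma(1-\alpha_0)}\int_0^\infty\frac{(1-e^{-ux})(1-e^{-vx})}{x^{1+\alpha_0}}\,\mathrm dx. \tag{5}
$$

*Proof.* With $\lambda=e^t$, define $W(t)=\lambda^{-\alpha/2}\big(\sum_i(1-e^{-\lambda J_i})-\beta\lambda^\alpha\big)$. Then
$$
y(u)=(u/T)^{\alpha/2}\,W(-\log(uT)). \tag{6}
$$
The function $1-e^{-\lambda x}$ and its first two $t$-derivatives are bounded by $C\min(1,\lambda x)$, and the $k$th cumulant of $\sum_ig(J_i)$ is $\int g^k\rho_\alpha$. For $t\ge0$, the variables $W,W',W''$ therefore have cumulants $O(\lambda^{\alpha-k\alpha/2})$ for $k\ge2$. Their means are $O(\lambda^{-\alpha/2})$, since $\int(1-e^{-\lambda x})\rho_\alpha=\beta(1+\lambda)^\alpha-\beta$. For $t\le0$ they are bounded by $C(1+T)$.

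It follows that $\sup_{[t,t+1]}(|W|+|W'|)=O_*(1)$, uniformly in $t\in\mathbb R$. Split (6) according to the value of $\lfloor\log T\rfloor$ and apply the Cauchy–Schwarz inequality. Since $\sum_k\mathbb P_\alpha(\lfloor\log T\rfloor=k)^{1/2}\le C$, this proves (i).

For (ii), consider $W(\cdot-\log h)$. Its means and its cumulants of order at least three tend to zero. So do its joint cumulants with $T$, because $\int x^j\rho_\alpha\le C_j$ for $j\ge1$. Its covariance at $\log\lambda,\log\lambda'$ tends to
$$
\beta(\lambda\lambda')^{-\alpha_0/2}\big(\lambda^{\alpha_0}+\lambda'^{\alpha_0}-(\lambda+\lambda')^{\alpha_0}\big).
$$
The bound on $W'$ gives tightness, and $T$ has an exponential moment. By the method of moments the shifted process converges, jointly with $T$, to a Gaussian process independent of $T$. Substitution in (6) gives (ii). ∎

By (i), $\alpha$ and $S$ are almost surely functions of $p$. In particular, priors with different indices are mutually singular.

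Let $\xi_k$ be the index of the atom selected by $X_k$, and $\Pi_m$ the partition induced by $X_1,\dots,X_m$. Let $\hat p_i=n^{-1}\#\{k\le n:\xi_k=i\}$, and let $Z$ be the decreasing rearrangement of $\hat p$. A *statistic* is a function of $Z$.

**Proposition 2.2.** *There are $\delta>0$ and statistics $\hat\alpha\in[a,b]$ such that, with $\varepsilon=n^{-\delta}$ and $\hat S=K_n/n^{\hat\alpha}$,*
$$
n^{-1}+|\hat p-p|_1+|\hat\alpha-\alpha|+|\log(\hat S/S)|=O_*(\varepsilon^{10}). \tag{7}
$$
*For $\varepsilon\le u\le2$, the variables $(u^\alpha\Phi_u(Z))^{\pm1}$ and $(u^{\hat\alpha}\Phi_u(Z))^{\pm1}$ are $O_*(1)$, and*
$$
R_u:=\log\big(u^{\hat\alpha}\Phi_u(Z)/\hat S\big)=O_*(u^{\alpha/2}). \tag{8}
$$

*Proof.* Given $p$, the mean of $|\hat p-p|_1$ is at most $\sum_i\min(2p_i,\sqrt{p_i/n})$. By (4) this is at most $Cu\Phi_u(p)$ with $u=n^{-1/2}$. The bounded differences inequality then gives $|\hat p-p|_1=O_*(n^{-\kappa})$, where $\kappa=(1-b)/2$.

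Given $p$, the variable $K_n$ has mean $\Phi_{1/n}(p)+O(1)$. It is a sum of negatively associated indicators, so it obeys the Chernoff bounds for independent ones (Dubhashi and Ranjan, 1998). Hence $K_n/n^\alpha-S=O_*(n^{-\alpha/2})$.

Suppose that $U>0$ satisfies $U-1=O_*(\theta)$ and $1/U=O_*(\theta^{-2})$, with $\theta$ bounded. Then $\mathbb P_\alpha(U<1/2)=O(\theta^k)$ for every $k$, so $1/U=O_*(1)$ and $\log U=O_*(\theta)$. This applies to $U=K_n/(n^\alpha S)$ with $\theta=n^{-\alpha/2}$, and to $U=u^\alpha\Phi_u(p)/S$ with $\theta=u^{\alpha/2}$ and $u\le2$. Also,
$$
\big(\Phi_u(Z)/\Phi_u(p)\big)^{\pm1}\le1+3|\hat p-p|_1/u .
$$

Let $\hat\alpha$ be the point of $[a,b]$ nearest to $\log_2(\Phi_w(Z)/\Phi_{2w}(Z))$, where $w=n^{-\kappa/2}$. The above bounds give $\hat\alpha-\alpha=O_*(n^{-\kappa a/4})$, and (7) and (8) follow with $\delta=\kappa a/50$. Finally, $u^{\pm(\hat\alpha-\alpha)}=O_*(1)$: it is at most $2/\varepsilon$, and it exceeds $e$ with probability smaller than any power of $\varepsilon$. ∎

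## 3 The population model and its relaxation time

Start from a sample of size $n$ from (1). At each step, choose a coordinate uniformly and redraw it from its conditional law given the others. Equivalently, draw an index from its posterior given the other $n-1$ individuals, and use the generalised Pólya urn with that index. The chain is stationary and reversible, and for a point mass $\nu$ it is the population model of Ruggiero and Sordello (2016). The variables $\alpha,p,S$ always refer to the initial sample and are included in the initial $\sigma$-field $\mathcal F_0$.

The ranked frequencies form a finite irreducible Markov chain with transition operator $Q_nf=\mathbb E[\,\mathbb E[f\mid\Pi_{n-1}]\mid Z]$. Let $Z(t)$ be this chain with steps taken at the times of a Poisson process of rate $n^2$. Its generator and Dirichlet form are
$$
L_n=n^2(Q_n-1),\qquad \mathcal E_n(f)=-\mathbb E[fL_nf]=n^2\,\mathbb E\operatorname{Var}(f\mid\Pi_{n-1}).
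$$
Let $M_t=f(Z(t))-f(Z(0))-\int_0^tL_nf(Z(s))\,\mathrm ds$, and let $\tilde M_t$ be the same functional of the path reversed on $[0,t]$. Each is the terminal value of a martingale and has variance $2t\mathcal E_n(f)$. As in Lyons and Zheng (1988),
$$
f(Z(t))-f(Z(0))=\tfrac12(M_t-\tilde M_t),\qquad \int_0^tL_nf(Z(s))\,\mathrm ds=-\tfrac12(M_t+\tilde M_t). \tag{9}
$$

Let $\mathcal P$ be the algebra generated by the constants and the power sums $\sum_ip_i^k$, $k\ge2$. For $F\in\mathcal P$ set
$$
\mathcal E_\alpha(F)=\mathbb E_\alpha\sum_ip_i\Big(\partial_iF-\sum_jp_j\partial_jF\Big)^2,\qquad \mathcal E(F)=\int\mathcal E_\alpha(F)\,\nu(\mathrm d\alpha).
$$

**Proposition 3.1.** *(i) If $f$ is a statistic, then $F=\mathbb E[f\mid p]$ belongs to $\mathcal P$, with $\mathcal E(F)\le\mathcal E_n(f)$ and $\mathbb E(f-F)^2\le\mathcal E_n(f)/n$.*

*(ii) If $F\in\mathcal P$, then $F(Z)\to F(p)$ in $L^2$ and $\limsup_n\mathcal E_n(F(Z))\le\mathcal E(F)$.*

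*Proof.* In (i), $F$ is a symmetric polynomial, and $\partial_iF=n\,\mathbb E[f\mid p,\xi_n=i]$ up to a term not depending on $i$. Put $v=\mathbb E\operatorname{Var}(f\mid p,\xi_1,\dots,\xi_{n-1})$, so that $v\le\mathcal E_n(f)/n^2$. Jensen's inequality gives $\mathcal E(F)\le n^2v$. The Efron–Stein inequality, applied given $p$, gives $\mathbb E(f-F)^2\le nv$.

In (ii), let $z$ be $\hat p$ with the mass $1/n$ of the last observation removed. Then $nF(\hat p)=nF(z)+\partial_{\xi_n}F(z)+O(1/n)$. Since $nF(z)+\sum_jz_j\partial_jF(z)$ is a function of $\Pi_{n-1}$,
$$
\mathcal E_n(F(Z))\le\mathbb E\sum_ip_i\Big(\partial_iF(z)-\sum_jz_j\partial_jF(z)\Big)^2+o(1).
$$
Both claims now follow from (7). ∎

We next compute how the law of the sample depends on the index. With $\psi$ the digamma function, put
$$
D=-\log p_{\xi_n}+\sum_ip_i\log p_i,\qquad V=\sum_iJ_i\big(\psi(1-\alpha)-\log J_i\big).
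$$

**Proposition 3.2.** *We have $\mathbb E_\alpha V=0$ and $\mathbb E_\alpha(D^2+V^2)\le C$. For every statistic $f$, the map $\alpha\mapsto\mathbb E_\alpha f$ is absolutely continuous, and*
$$
\alpha\frac{\mathrm d}{\mathrm d\alpha}\mathbb E_\alpha f=n\,\mathbb E_\alpha[fD]-\mathbb E_\alpha[fV]. \tag{10}
$$

*Proof.* The moment claims follow from the cumulant formula and the bound $\mathbb E[D^2\mid J]\le T^{-1}\sum_iJ_i\log^2J_i$.

Let $(\tau_i)$ be a unit rate Poisson process, and use the usual series representation $J_i=(\beta/(\Gamma(1-\alpha)\tau_i))^{1/\alpha}$. These points have intensity $e^x\rho_\alpha(x)$, and tilting their law by $e^{\beta-T}$ gives $\mathbb P_\alpha$. Hence $\mathbb E_\alpha f$ is the expectation over $(\tau_i)$ of
$$
e^{\beta-T}\sum_{i_1,\dots,i_n}p_{i_1}\cdots p_{i_n}f(i_1,\dots,i_n).
$$
At fixed $(\tau_i)$ we have $\alpha\,\partial_\alpha T=V$ and $\alpha\,\partial_\alpha\log p_i=-\log p_i+\sum_jp_j\log p_j$. Differentiating each term and using exchangeability gives (10). The moment bounds justify the use of Fubini's theorem in the integrated form of this identity. ∎

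**Theorem 3.3.** *If $\nu$ is regular, the spectral gap of $Q_n$ lies between $C^{-1}n^{-2}$ and $Cn^{-2}$ for all large $n$.*

*Proof.* The upper bound follows from Proposition 3.1(ii) with $F=\sum_ip_i^2$. By Proposition 3.1(i), the lower bound will follow from $\operatorname{Var}F\le C\mathcal E(F)$ for $F=\mathbb E[f\mid p]$.

View $F$ as a function of $J$, and let $g(x)=F(J\cup\{x\})-F(J)$. This function is smooth and bounded, with $g(0)=0$. Integration by parts gives
$$
\alpha\int g^2x^{-1-\alpha}e^{-x}\mathrm dx=\int x^{-\alpha}(g^2e^{-x})'\,\mathrm dx\le2\int gg'x^{-\alpha}e^{-x}\mathrm dx.
$$
By Cauchy–Schwarz we obtain Hardy's inequality $\int g^2\rho_\alpha\le4\alpha^{-2}\int x^2g'^2\rho_\alpha$. Since $J_i\,\partial F/\partial J_i=p_i(\partial_iF-\sum_jp_j\partial_jF)$, the two formulae in (3) give
$$
\operatorname{Var}_\alpha F\le\frac4{\alpha^2}\,\mathbb E_\alpha\sum_i\Big(J_i\frac{\partial F}{\partial J_i}\Big)^2\le\frac4{\alpha^2}\,\mathcal E_\alpha(F). \tag{11}
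$$

It remains to bound the variance of $\mathbb E_\alpha F$. The quantity $n\mathbb E[fD\mid p]$ is the covariance of $\partial_iF$ and $-\log p_i$ under the weights $p_i$, so $|n\mathbb E_\alpha[fD]|\le C\mathcal E_\alpha(F)^{1/2}$. By (11), the same bound holds for $\mathbb E_\alpha[fV]=\operatorname{Cov}_\alpha(F,V)$. Using (10) and the lower bound on the density of $\nu$,
$$
\operatorname{Var}(\mathbb E_\alpha F)\le\int_a^b\Big(\frac{\mathrm d}{\mathrm d\alpha}\mathbb E_\alpha F\Big)^2\mathrm d\alpha\le C\mathcal E(F).
$$
Adding the $\nu$-integral of (11) completes the proof. ∎

## 4 A stationary scaling limit for the growth exponent

We first compute the drift and variance of linear statistics. Let $\mathcal C_nf=L_nf^2-2fL_nf$, so that the martingale $M$ in (9) has predictable variation $\int\mathcal C_nf(Z(s))\,\mathrm ds$. Write $\|\cdot\|$ for the supremum norm on $[0,2]$.

**Proposition 4.1.** *Let $\phi\in C^3[0,2]$ with $\phi(0)=0$. Then*
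$$
L_n\langle\phi\rangle=\langle x\phi''\rangle-\hat\alpha\,\langle\phi'-\phi'(0)\rangle+\zeta, \tag{12}
$$
*where $\mathbb E|\zeta|\le C(\|\phi'\|+\|x\phi''\|)+C\varepsilon^{10}(\|\phi''\|+\|\phi'''\|)$. Moreover,*
$$
\big|\,\mathcal C_n\langle\phi\rangle-2\langle x\phi'^2\rangle+2\langle x\phi'\rangle^2\big|\le\omega\,(\|\phi'\|+\|\phi''\|)^2, \tag{13}
$$
*where the statistic $\omega$ does not depend on $\phi$ and satisfies $\|\omega\|_q\le C_q\varepsilon^{10}$ for all $q$.*

*Proof.* Let $m_j$ be the block sizes of $\Pi_{n-1}$, and $x_j$ the point of $J$ attached to block $j$. The last observation joins block $j$ with conditional probability $w_j=\mathbb E[x_j/T\mid\Pi_{n-1}]$. By the iterated Mecke formula, given $\alpha$, $\Pi_{n-1}$ and the remaining points of $J$, the vector $(x_j)$ has density proportional to $T^{1-n}\prod_jx_j^{m_j-1-\alpha}e^{-x_j}$. Multiplying this density by $x_j$ and integrating its $x_j$-derivative gives
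$$
\mathbb E\big[m_j-\alpha-x_j-(n-1)x_j/T\,\big|\,\Pi_{n-1}\big]=0.
$$
With $\tilde\alpha=\mathbb E[\alpha\mid\Pi_{n-1}]$, it follows that $\mathbb E\sum_j|nw_j-m_j+\tilde\alpha|\le\mathbb E|T-1|$. Also $\|\tilde\alpha-\hat\alpha\|_2\le C\varepsilon^{10}$, by (7) for the sample sizes $n-1$ and $n$.

Put $d_m=n[\phi(\frac{m+1}n)-\phi(\frac mn)-\phi(\frac1n)]$. Let $m_*$ be the size of the block of $\Pi_{n-1}$ joined by $X_n$, with $m_*=0$ for a new block. Then
$$
L_n\langle\phi\rangle=\mathbb E\Big[\sum_jnw_jd_{m_j}-nd_{m_*}\,\Big|\,Z\Big].
$$
Since $|d_m|\le2\|\phi'\|$, replacing $nw_j$ by $m_j-\tilde\alpha$ costs $C\|\phi'\|$ in $L^1$. With $n_i=nZ_i$, exchangeability gives $\mathbb E[nd_{m_*}\mid Z]=\sum_in_id_{n_i-1}$. The sizes $(m_j)$ arise from $(n_i)$ by lowering one entry by one, so Taylor's formula gives
$$
\begin{aligned}
\sum_jm_jd_{m_j}&=\sum_in_id_{n_i}+O(\|\phi'\|+\|x\phi''\|),\\
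\sum_in_i(d_{n_i}-d_{n_i-1})&=\langle x\phi''\rangle+O(\|\phi'''\|/n),\\
\sum_jd_{m_j}&=\langle\phi'-\phi'(0)\rangle+O\big((\|\phi''\|+\|\phi'''\|)/n\big).
\end{aligned}
$$
As $|\langle\phi'-\phi'(0)\rangle|\le\|\phi''\|$, we can replace $\tilde\alpha$ by $\hat\alpha$, and (12) follows.

A step that moves an individual from group $i$ to group $j$ changes $n\langle\phi\rangle$ by $\phi'(Z_j)-\phi'(Z_i)+O(\|\phi''\|/n)$. The total variation distance between the law of $(i,j)$ and $Z\otimes Z$ is at most $C\,\mathbb E[\,1/n+\sum_j|w_j-m_j/n|\mid Z]$. By Jensen's inequality and (7), this is $O(\varepsilon^{10})$ in every $L^q$, which gives (13). ∎

For $\phi(x)=1-e^{-x/v}$, formula (12) becomes the transport equation
$$
L_n\Phi_v=\partial_v\Phi_v+\frac{\hat\alpha}{v}\Phi_v+\zeta_v,\qquad \mathbb E|\zeta_v|\le \frac Cv,\qquad \varepsilon\le v\le2. \tag{14}
$$
Define $A_n(t)=\hat\alpha(Z(t))$ and $\Lambda_n(t)=\log\hat S(Z(t))$. If $K(z)$ denotes the number of positive entries of $z$, then
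$$
\log K(Z(t))=A_n(t)\log n+\Lambda_n(t). \tag{15}
$$

**Proposition 4.2.** *Let $\varepsilon\le u\le1$, $0\le t\le u$, $q\ge2$, and*
$$
\Delta=|A_n(t)-A_n(0)|+\big|\Lambda_n(t)-\Lambda_n(0)-(A_n(t)-A_n(0))\log u\big|.
$$
*(i) We have $\|\Delta\|_q\le C_qu^{a/2}$.*

*(ii) If $\nu$ is regular and $I$ is an interval with left endpoint $\alpha_1$ and length $|I|\ge u^{a/4}$, then $\mathbb E[\Delta^q;A_n(0)\in I]\le C_q|I|\,u^{q\alpha_1/2}$.*

*Proof.* By (8), $\log\Phi_v(Z(t))=\Lambda_n(t)-A_n(t)\log v+R_v(Z(t))$. It therefore suffices to bound $R_v$ at times $0$ and $t$, and the increment of $f=\log\Phi_v$, for $v=u$ and $v=2u$.

A step changes $\Phi_v\ge1/3$ by at most $1/(nv)$. By (4) and (13), $\mathcal C_nf\le C/(v\Phi_v)+C\omega v^{-4}$. Burkholder's inequality bounds the $q$th moment of a martingale by a constant times the sum of the $(q/2)$th moment of its predictable variation and the $q$th moment of its largest jump. For any event $\Omega'\in\sigma(Z(0))$, this gives
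$$
\mathbb E[|M_t|^q;\Omega']\le C_q\sup_{s\le t}\mathbb E[\Phi_v(Z(s))^{-q/2};\Omega']+C_q\varepsilon^{3q}. \tag{16}
$$
The same holds for $\tilde M_t$ with $\Omega'\in\sigma(Z(t))$. Both $R_v$ and $\Phi_v^{-1/2}$ are $O_*(u^{\alpha/2})$, so (i) follows from (9).

For (ii) we may assume $\alpha_1\le b$. Let $I^{(k)}$ be the $ku^{a/4}$-neighbourhood of $I$, and let $s,s'\le u$. By (i) and (7), up to events of probability smaller than any power of $u$,
$$
\{A_n(s)\in I^{(k)}\}\subset\{A_n(s')\in I^{(k+1)}\},\qquad\{\hat\alpha\in I^{(k)}\}\subset\{\alpha\in I^{(k+1)}\}.
$$
Since $\nu$ has a bounded density, every statistic $U=O_*(u^{\alpha/2})$ satisfies
$$
\mathbb E[|U(Z(s'))|^q;A_n(s)\in I^{(1)}]\le\mathbb E[|U|^q;\alpha\in I^{(3)}]+C_qu^{3q}\le C_q|I|u^{q\alpha_1/2}.
$$
Apply this to $R_v$ and, through (16), to $M_t$. For $\tilde M_t$, first replace $\{A_n(0)\in I\}$ by $\{A_n(t)\in I^{(1)}\}$. ∎

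For each $t_0$, it follows that with probability $1-O(n^{-2})$,
$$
|A_n(t)-A_n(s)|+|\Lambda_n(t)-\Lambda_n(s)|\le\varepsilon^{a/3}\quad\text{for all }s,t\le t_0\text{ with }|t-s|\le\varepsilon. \tag{17}
$$
Indeed, with this probability every state visited before $t_0$ is seen at a time in $n^{-6}\mathbb Z$. For pairs of such times, use (i) with $u=2\varepsilon$ and large $q$, and take a union bound.

Convergence of processes is understood in the Skorohod space. All our limits are continuous.

**Theorem 4.3.** *For every $\nu$ on $[a,b]$, the pair $(A_n,\Lambda_n)$ converges in distribution to a continuous, stationary, reversible process $(A,\Lambda)$, whose marginal is the law of $(\alpha,\log S)$. Moreover,*
$$
\frac{\log K_n(\lfloor n^2\,\cdot\,\rfloor)}{\log n}\xrightarrow{d}A(\cdot).
$$
*If $\nu$ has finite support, $A$ is constant in time. If $\nu$ is regular, there is $c>0$ such that*
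$$
|\operatorname{Cov}(f(A(0)),g(A(t)))|\le e^{-ct}\,\|f\|_{L^2(\nu)}\|g\|_{L^2(\nu)}.
$$

*Proof.* By Proposition 4.2(i) and Kolmogorov's criterion, the linear interpolations of $(A_n,\Lambda_n)$ on $\varepsilon\mathbb Z$ are tight. By (17), $(A_n,\Lambda_n)$ is tight with continuous limit points.

For the finite-dimensional laws we use the variational approach of Mosco (1994). Suppose that statistics $f_n$ converge in $L^2$ to a function $F$ of $p$, and put
$$
\mathcal J_n(g)=\mathcal E_n(g)+\mathbb E[g^2-2gf_n],\qquad\mathcal J(G)=\mathcal E(G)+\mathbb E[G^2-2GF].
$$
The minimiser of $\mathcal J_n$ is $g_n=(1-L_n)^{-1}f_n$, and both $\|g_n\|_2$ and $\mathcal E_n(g_n)$ are bounded. With $G_n=\mathbb E[g_n\mid p]$, Proposition 3.1 gives $\|g_n-G_n\|_2\to0$ and
$$
\mathcal J(G_n)\le\mathcal J_n(g_n)+o(1)\le\inf_{\mathcal P}\mathcal J+o(1).
$$
By the parallelogram identity, $G_n$ is Cauchy in $L^2$. Thus $g_n$ also converges in $L^2$ to a function of $p$. The same then holds for $e^{tL_n}f_n$, because $e^{-t\lambda}$ is a uniform limit on $[0,\infty)$ of polynomials in $(1+\lambda)^{-1}$.

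By (7), this mode of convergence is also preserved under multiplication by bounded continuous functions of $(\hat\alpha,\log\hat S)$. The Markov property now gives convergence of the finite-dimensional laws of $(A_n,\Lambda_n)$. Stationarity and reversibility pass to the limit. The claim on $K_n$ follows from (15) and the law of large numbers for the Poisson clock.

A continuous stationary process stays in the support of its marginal, so $A$ is constant if that support is finite. The covariance bound is inherited from Theorem 3.3. ∎

If $\nu$ has finite support with at least two points, the correlation between $A_n(0)$ and $A_n(1)$ therefore tends to one, and the spectral gap is $o(n^{-2})$. So Theorem 3.3 fails when a regular hyperprior is replaced by a fixed grid, however fine.

## 5 A fractional scaling limit for the number of groups

From now on $\nu$ is regular. Equation (14) describes how the counts $\Phi_v$ respond to the index. To recover the index from it we need one more relation, which concerns $H_n=\int_\varepsilon^1\Phi_u\,\mathrm du$. Up to a smooth linear statistic, $H_n$ is a regularised Shannon entropy.

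**Proposition 5.1.** *If $\nu$ is regular, then for $t\le1$,*
$$
\mathbb E\Big|\int_0^tL_nH_n(Z(s))\,\mathrm ds\Big|\le C\big(t+\varepsilon^{(1-b)/2}\big).
$$

*Proof.* The function $\log x+\int_0^1u^{-1}e^{-x/u}\mathrm du$ has derivative $(1-e^{-x})/x$, so it is smooth on $[0,2]$. Let $\phi$ be its primitive vanishing at $0$. By (12), $\mathbb E|L_n\langle\phi\rangle|\le C$. We have $H_n=\langle\phi\rangle+\langle\eta\rangle$, where
$$
\eta'(x)=-\log x-\int_0^\varepsilon u^{-1}e^{-x/u}\mathrm du,\qquad\|\eta'\|+\|\eta''\|\le C/\varepsilon.
$$

By (7), $n\langle\eta\rangle(Z)$ equals $\eta'(p_{\xi_n})-\sum_ip_i\eta'(p_i)$, up to a function of $\Pi_{n-1}$ and an error $O(\varepsilon^9)$ in $L^2$. By (4), the $L^2$ distance of this variable from $D$ is at most
$$
\int_0^\varepsilon u^{-1}\Big(\mathbb E\sum_ip_ie^{-2p_i/u}\Big)^{1/2}\mathrm du\le C\varepsilon^{(1-b)/2}.
$$
Since $\mathbb E[D\mid\Pi_{n-1}]=0$, the variable $D_n=n(\langle\eta\rangle-\mathbb E[\langle\eta\rangle\mid\Pi_{n-1}])$ satisfies $\|D-D_n\|_2\le C\varepsilon^{(1-b)/2}$. Now write
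$$
L_n\langle\eta\rangle=-n\mathbb E[D\mid Z]+g,\qquad g=n\mathbb E[D-D_n\mid Z].
$$

Integrate (10) against $\nu$, and integrate its left side by parts. As the density of $\nu$ has bounded variation, $|n\mathbb E[fD]|\le C\sup|f|$ for every statistic $f$. Hence $\|n\mathbb E[D\mid Z]\|_1\le C$, and this term contributes at most $Ct$.

For $g$ we use the variance bound of Kipnis and Varadhan (1986). Since $g$ is centred, $g=-L_nf$ for some statistic $f$, and
$$
\mathcal E_n(f)=\mathbb E[fg]=n\,\mathbb E\big[(f-\mathbb E[f\mid\Pi_{n-1}])(D-D_n)\big]\le\mathcal E_n(f)^{1/2}\|D-D_n\|_2.
$$
By (9), $\|\int_0^tg(Z(s))\mathrm ds\|_2\le\sqrt{2t}\,\|D-D_n\|_2$. ∎

Let $B_\alpha$ be the continuous centred Gaussian process with $B_\alpha(0)=0$ and $\mathbb E(B_\alpha(t)-B_\alpha(s))^2=|t-s|^\alpha$. Given the index, it is always taken independent of the diversity. Put
$$
\sigma(\alpha,S)=\frac{\sin\pi\alpha}{\pi}\sqrt{\frac2S}.
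$$
Since the size of the fluctuations depends on the index, we first confine the index to a short interval.

**Proposition 5.2.** *Let $\nu$ be regular. Let $h=h_n\to0$, and let $I_n\subset[a,b]$ be intervals of length $\ell=\ell_n$ containing a fixed point $\alpha_0$. Assume that*
$$
\frac{\log h}{\log n}\to0,\qquad\ell\log h\to0,\qquad\frac{\log\ell}{\log h}\to0.
$$
*Define $Y_n(t)=h^{-\alpha/2}(A_n(ht)-\alpha)$. Under $\mathbb P'=\mathbb P(\cdot\mid\alpha\in I_n)$,*
$$
(S,Y_n)\xrightarrow{d}\big(S_0,\ \sigma(\alpha_0,S_0)B_{\alpha_0}\big),
$$
*with $S_0$ as in Proposition 2.1. Moreover, locally uniformly in $t$ and in $\mathbb P'$-probability,*
$$
\frac{\log K(Z(ht))-\log K(Z(0))}{h^{\alpha/2}\log n}-Y_n(t)\to0. \tag{18}
$$

*Proof.* Since $h$ may be replaced by a fixed multiple, it suffices to consider $t\in[0,1]$. We repeatedly use that
$$
\mathbb P'\le C\ell^{-1}\mathbb P,\qquad \ell^{-1}=h^{-o(1)},\qquad h^{-1}=\varepsilon^{-o(1)},\qquad h^{\ell}\to1.
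$$

*Step 1: tightness.* Let $I_n'$ be the $\ell$-neighbourhood of $I_n$. For $s\le h$, (7) and Proposition 4.2(i) show that $\mathbb P(|A_n(s)-\alpha|>\ell)$ is smaller than any power of $h$. Let $\varepsilon\le u\le h$, and compute the variable $\Delta$ of Proposition 4.2 between the times $s$ and $s+u$. Use part (ii) of that proposition on $\{A_n(s)\in I_n'\}$, and part (i) with Cauchy–Schwarz on the complement. This gives
$$
\mathbb E'\Delta^q\le C_qu^{q(\alpha_0-2\ell)/2}+C_qu^{qa/2}h^q\le C_qh^{q\alpha_0/2}(u/h)^{qa/4}.
$$
Define
$$
\tilde Y_n(t)=h^{-\alpha/2}\big[\Lambda_n(ht)-\Lambda_n(0)-(A_n(ht)-A_n(0))\log h\big].
$$
The corresponding increments of $Y_n$ and $\tilde Y_n$ are at most $h^{-\alpha/2}\Delta\,(1+\log(h/u))$, and $Y_n(0)\to0$ by (7). By Kolmogorov's criterion and (17), both processes are tight with continuous limit points. By (15), the numerator in (18) is
$$
h^{\alpha/2}\big[(Y_n(t)-Y_n(0))\log(nh)+\tilde Y_n(t)\big],
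$$
which proves (18). Tightness also shows that the event $\Omega_n=\{\sup_{s\le h}|A_n(s)-\alpha|\le\ell\}$ satisfies $\mathbb P'(\Omega_n)\to1$.

*Step 2: the groups of frequency about $h$.* For $s\le1$ and $\varepsilon\le hv\le2$, put $\Theta(s,v)=(hv)^\alpha\Phi_{hv}(Z(hs))$. We claim that
$$
\Theta(s,v)-S\to0\ \text{ in probability for fixed }s,v,\qquad \mathbb E'[\Theta(s,v)^2;\Omega_n]\le C\max(v,1/v)^{2\ell}. \tag{19}
$$
For the first claim, write
$$
\log(\Theta/S)=\Lambda_n(hs)-\log S+(\alpha-A_n(hs))\log(hv)+R_{hv}(Z(hs)).
$$
By Propositions 2.2 and 4.2(i), this is $O(h^{a/3})$ in $L^1(\mathbb P)$. For the second claim, let $U=(hv)^{\hat\alpha}\Phi_{hv}$, which is $O_*(1)$. On $\Omega_n\cap\{\alpha\in I_n\}$ we have $A_n(hs)\in I_n'$ and $\Theta\le C\max(v,1/v)^\ell\,U(Z(hs))$. Finally, $\mathbb E[U^2;\hat\alpha\in I_n']\le C\ell$ by (7).

*Step 3: an Abel equation.* For $0\le r\le h$, define
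$$
G_r=H_n-\int_\varepsilon^1u^{-\alpha}(u+r)^\alpha\,\Phi_{u+r}\,\mathrm du,
$$
so that $G_0=0$. By (14), with $v=u+r$,
$$
(L_n-\partial_r)G_r=L_nH_n-(\hat\alpha-\alpha)\int_\varepsilon^1u^{-\alpha}v^{\alpha-1}\Phi_v\,\mathrm du-\int_\varepsilon^1(v/u)^\alpha\zeta_v\,\mathrm du.
$$
Fix $t\le1$. Given $\mathcal F_0$, apply Dynkin's formula to $G_{ht-s}(Z(s))$ on $0\le s\le ht$, and call $M^{(t)}$ the terminal value of the martingale.

By Proposition 5.1, the time integral of the first term above is $O(h)$ in $L^1(\mathbb P)$. By (14), that of the last term is bounded in $L^1(\mathbb P)$ by
$$
C\int_0^h\!\!\int_0^1u^{-b}(u+r)^{b-1}\mathrm du\,\mathrm dr\le Ch\log(e/h).
$$
Both are $o(h^{1-\alpha/2})$ in $\mathbb P'$-probability. Dividing by $h^{1-\alpha/2}$ and rescaling gives
$$
\int_0^tY_n(s)\int_{\varepsilon/h}^{1/h}\frac{\Theta(s,u+t-s)}{u^\alpha(u+t-s)}\,\mathrm du\,\mathrm ds=N_n(t)+o(1),
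$$
where $N_n(t)=h^{\alpha/2-1}\big(G_{ht}(Z(0))+M^{(t)}\big)$.

For $c<\min(a,1-b)$ and $v=u+t-s$, the function $(u^{-a}+u^{-b})v^{-1}\max(v,1/v)^c$ is integrable over $0<s<t$, $u>0$. By (19), dominated convergence and the tightness of $\sup|Y_n|$, we may therefore replace $\Theta$ by $S$, $\alpha$ by $\alpha_0$, and the range of $u$ by $(0,\infty)$. Since $\int_0^\infty u^{-\alpha}(u+r)^{-1}\mathrm du=\pi r^{-\alpha}/\sin\pi\alpha$, we obtain
$$
\frac{\pi S}{\sin\pi\alpha_0}\int_0^t(t-s)^{-\alpha_0}Y_n(s)\,\mathrm ds=N_n(t)+o(1) \tag{20}
$$
in probability.

*Step 4: the martingale term.* Put $e_u(x)=u^{\alpha-1}e^{-x/u}$. For $r\le1$ we have $G_{hr}=\langle\phi\rangle$, where $\|\phi'\|+\|\phi''\|\le C/\varepsilon$ and
$$
\phi'(hx)=g_{n,r}(x):=\int_{\varepsilon/h}^{1/h}u^{-\alpha}\big(e_u(x)-e_{u+r}(x)\big)\,\mathrm du.
$$
For $u\le1$, both $e_u(x)$ and $e_{u+r}(x)$ are at most $\min(2/x,(u+x)^{\alpha-1})$. For $u\ge1$, their difference is at most $Cu^{\alpha-2}e^{-x/(4u)}$ in absolute value. Hence $|g_{n,r}(x)|\le C\log(1+1/x)$. Also $g_{n,r}\to g_r$ locally uniformly on $(0,\infty)$, where $g_r$ is the same integral over $(0,\infty)$ with $\alpha_0$ in place of $\alpha$.

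Let $\mu_{n,s}=h^\alpha\sum_i\delta_{Z_i(hs)/h}$, the sum being over positive entries. By (13), up to an error $C\omega\varepsilon^{-2}h^{-1}$,
$$
h^{\alpha-1}\,\mathcal C_nG_{hr}(Z(hs))=2\int xg_{n,r}^2\,\mathrm d\mu_{n,s}-2h^{1-\alpha}\Big(\int xg_{n,r}\,\mathrm d\mu_{n,s}\Big)^2. \tag{21}
$$
The same holds for linear combinations of the $G_{hr}$. We have $\int(1-e^{-x/v})\,\mathrm d\mu_{n,s}=v^{-\alpha}\Theta(s,v)$. So (19) and the continuity theorem for Laplace transforms show that, vaguely on $(0,\infty)$ and in probability,
$$
S^{-1}\mu_{n,s}\to\frac{\alpha_0}{\Gamma(1-\alpha_0)}\,x^{-1-\alpha_0}\,\mathrm dx.
$$

To pass to the limit in (21) we control the tails. By (4), $\mu_{n,s}([v,2v])\le2v^{-\alpha}\Theta(s,v)$ for $\varepsilon\le hv\le1$. For $k=1,2$, the contribution of $[v,2v]$ to $\int x|g_{n,r}|^k\mathrm d\mu_{n,s}$ therefore has $L^2(\mathbb P')$ norm on $\Omega_n$ at most
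$$
Cv^{1-\alpha_0}\max(v,1/v)^{2\ell}\log^k(1+1/v).
$$
This is summable over $v\in2^{\mathbb Z}$, uniformly for large $n$. The atoms below $2\varepsilon/h$ contribute at most $Ch^{-1}\varepsilon\Phi_{2\varepsilon}\log^2n$, by (4) and $Z_i\ge1/n$, and this tends to zero in $L^2(\mathbb P')$.

These bounds also allow integration in $s$. The predictable covariation of the martingales ending in $S^{-1/2}h^{\alpha/2-1}M^{(t)}$ and $S^{-1/2}h^{\alpha/2-1}M^{(t')}$ thus converges in probability to
$$
\frac{2\alpha_0}{\Gamma(1-\alpha_0)}\int_0^{t\wedge t'}\!\!\int_0^\infty g_{t-s}(x)\,g_{t'-s}(x)\,x^{-\alpha_0}\,\mathrm dx\,\mathrm ds, \tag{22}
$$
and likewise at intermediate times. The jumps are at most $CS^{-1/2}/(nh\varepsilon)$. By the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), these variables are asymptotically jointly Gaussian with covariance (22). The argument remains valid after conditioning on any events of $\mathcal F_0$ whose probabilities are bounded away from zero. They are therefore asymptotically independent of $\mathcal F_0$.

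*Step 5: the initial term.* By (7), we can replace $G_{ht}(Z(0))$ by
$$
G_{ht}(p)=\int_\varepsilon^1u^{-\alpha}\big(y(u)-y(u+ht)\big)\mathrm du.
$$
Proposition 2.1(i) gives $h^{-\alpha/2}\,\mathbb E_\alpha|y(hu)-y(hu+ht)|\le C\min(1,u^{\alpha/2-1})$, which is integrable against $u^{-\alpha}$. So by Proposition 2.1(ii), jointly with $S$ and for finitely many $t$,
$$
S^{-1/2}h^{\alpha/2-1}G_{ht}(Z(0))\xrightarrow{d}\int_0^\infty u^{-\alpha_0}\big(y_0(u)-y_0(u+t)\big)\mathrm du. \tag{23}
$$

*Step 6: identification.* From here on, write $\alpha$ for $\alpha_0$. Steps 4 and 5 show that the finite-dimensional laws of $(S,N_n)$ converge to those of $(S_0,\sqrt{S_0}\,N)$. Here $N$ is centred Gaussian and independent of $S_0$, and its covariance is the sum of (22) and the covariance of the limit in (23).

To compute it, observe that
$$
\int_0^\infty e_ue_v\,x^{-\alpha}\mathrm dx=\Gamma(1-\alpha)(u+v)^{\alpha-1}=\int_0^\infty e^{-ux}e^{-vx}x^{-\alpha}\mathrm dx.
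$$
So $e_u\mapsto e^{-ux}$ extends to a linear isometry on the closed span of the $e_u$ in $L^2(x^{-\alpha}\mathrm dx)$. The integral defining $g_r$ converges absolutely in this space, and its image is $\Gamma(1-\alpha)x^{\alpha-1}(1-e^{-rx})$. Using also (5), the covariance of $N$ equals
$$
\alpha\Gamma(1-\alpha)\int_0^\infty x^{\alpha-1}\Big[\frac{(1-e^{-tx})(1-e^{-t'x})}{x^2}+\frac2x\int_0^{t\wedge t'}(1-e^{-(t-s)x})(1-e^{-(t'-s)x})\,\mathrm ds\Big]\mathrm dx.
$$
The bracket equals $\int_0^t\int_0^{t'}e^{-x|r-r'|}\mathrm dr'\mathrm dr$, as one sees by integrating the identity
$$
e^{-x|r-r'|}=e^{-x(r+r')}+2x\int_0^{r\wedge r'}e^{-x(r+r'-2s)}\mathrm ds.
$$
Hence
$$
\operatorname{Cov}(N(t),N(t'))=\Gamma(1+\alpha)\Gamma(1-\alpha)\int_0^t\!\!\int_0^{t'}|r-r'|^{-\alpha}\,\mathrm dr'\,\mathrm dr.
$$

Let $\mathcal If(t)=\int_0^t(t-s)^{-\alpha}f(s)\,\mathrm ds$. Then $N$ has the law of $\sqrt2\,\mathcal IB_\alpha$. This is a known relation between the Hurst indices $H$ and $1-H$ (see Jost, 2006), and it can be checked directly. The double Laplace transforms of the covariances of $\sqrt2B_\alpha$ and of $N$ are, respectively,
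$$
\Gamma(1+\alpha)\frac{\lambda^{1-\alpha}+\lambda'^{1-\alpha}}{\lambda\lambda'(\lambda+\lambda')},\qquad\Gamma(1+\alpha)\Gamma(1-\alpha)^2\,\frac{\lambda^{\alpha-1}+\lambda'^{\alpha-1}}{\lambda\lambda'(\lambda+\lambda')},
$$
and $\mathcal I$ multiplies Laplace transforms by $\Gamma(1-\alpha)\lambda^{\alpha-1}$.

By (20), every limit point $(S_0,Y)$ of $(S,Y_n)$ therefore satisfies
$$
(S_0,\mathcal IY)\overset d=\big(S_0,\ \mathcal I(\sigma(\alpha,S_0)B_\alpha)\big).
$$
The operator $\mathcal I$ is continuous and injective on $C[0,1]$, so it has a Borel inverse on its range. This identifies the law of $(S_0,Y)$. ∎

We can now prove (2).

**Theorem 5.3.** *Let $\beta>0$ and let $\nu$ be regular. For the stationary Moran chain, define*
$$
\tilde K_n(t)=\frac{K_n\big(\lfloor n^2(\log n)^{-2/\alpha}\,t\rfloor\big)}{n^\alpha},
$$
*where $\alpha$ is the index that generated the initial sample. Then*
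$$
\big(\alpha,\tilde K_n(\cdot)\big)\xrightarrow{d}\big(\alpha,\ S\exp\{\sigma(\alpha,S)B_\alpha(\cdot)\}\big).
$$

*Proof.* Divide $[a,b]$ into equal intervals of length $\ell\sim(\log\log n)^{-2}$. Fix $\alpha_0$, let $I_n(\alpha_0)$ be the interval containing it, and take $h=(\log n)^{-2/\alpha_0}$. The assumptions of Proposition 5.2 hold. Uniformly over $\alpha\in I_n(\alpha_0)$, we have $h^{\alpha/2}\log n\to1$ and $(\log n)^{-2/\alpha}/h\to1$.

By (7), $K_n(0)/(n^\alpha S)\to1$ in probability. As $n^2h\to\infty$, the Poisson clock can be replaced by its mean. Proposition 5.2 now gives the stated convergence conditionally on $\alpha\in I_n(\alpha_0)$, with $(\alpha_0,S_0)$ in place of $(\alpha,S)$ in the limit. Finally,
$$
\mathbb P=\int\mathbb P\big(\cdot\mid\alpha\in I_n(\alpha_0)\big)\,\nu(\mathrm d\alpha_0), \tag{24}
$$
and bounded convergence completes the proof. ∎

Since the limit is continuous, $\max_{m\le m_n}|K_n(m)/K_n(0)-1|\to0$ in probability whenever $m_n=o(n^2(\log n)^{-2/\alpha})$. This range contains the time scale $n^{1+\alpha}$ of Ruggiero and Sordello (2016). Since the limit is not constant, the range cannot be enlarged. There is no conflict with their theorem, which concerns an approximating chain with known $\alpha$.

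## 6 Sample paths of the growth exponent

The limit $A$ is stationary and has the hyperprior as its marginal, so it needs no stationary approximation. Our last result shows that it is not a diffusion, and that its paths are rougher when the population has fewer groups.

**Theorem 6.1.** *Let $\nu$ be regular, and let $(A,\Lambda)$ be as in Theorem 4.3.*

*(i) As $h\to0$,*
$$
\Big(A(0),\ \Lambda(0),\ \frac{A(h\,\cdot)-A(0)}{h^{A(0)/2}}\Big)\xrightarrow{d}\big(\alpha,\ \log S,\ \sigma(\alpha,S)B_\alpha\big).
$$

*(ii) Almost surely, for every compact time interval $U$ of positive length,*
$$
\sup\{\gamma: A\text{ is }\gamma\text{-Hölder on }U\}=\tfrac12\min_{t\in U}A(t).
$$

*(iii) The process $A$ is neither a semimartingale nor a Markov process.*

*Proof.* Let $h_k\to0$. By Theorem 4.3, we can choose an increasing sequence $n_k$ such that $\log h_k/\log n_k\to0$ and the triple in (i) is within Prokhorov distance $1/k$ of the same triple formed from $(A_{n_k},\Lambda_{n_k})$. Apply Proposition 5.2 along $n_k$, with $\ell\sim(\log h_k)^{-2}$. Then (7) and (24) give (i).

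For (ii), letting $n\to\infty$ in Proposition 4.2(ii) gives
$$
\mathbb E\big[|A(t+u)-A(t)|^q;A(t)>\alpha_1\big]\le C_qu^{q\alpha_1/2}.
$$
Fix rational $\alpha_1$ and $\gamma<\alpha_1/2$, and consider the dyadic intervals in a bounded time range whose left endpoint $t$ satisfies $A(t)>\alpha_1$. By the Borel–Cantelli lemma, all but finitely many of them carry an increment at most their length to the power $\gamma$. Dyadic chaining shows that $A$ is $\gamma$-Hölder on every compact interval on which $A>\alpha_1$.

Conversely, (i) and stationarity imply that almost surely, for all rational $t\ge0$ and $c>0$,
$$
\limsup_{h\downarrow0}\,h^{-A(t)/2-c}\,|A(t+h)-A(t)|=\infty.
$$
Together with the continuity of $A$, this proves (ii).

By (i), $k(A(1/k)-A(0))^2\to\infty$ in probability. By stationarity, the proportion of $j<k$ for which $k(A(\frac{j+1}k)-A(\frac jk))^2$ exceeds a given constant tends to one in probability. The quadratic variation sums on $[0,1]$ therefore diverge, and $A$ is not a semimartingale.

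Finally, by (i), as $h\to0$ the ratio
$$
\frac{k^{-1}h^{-A(1)}\sum_{j<k}\big(A(1+(j+1)h)-A(1+jh)\big)^2}{\sigma(A(1),e^{\Lambda(1)})^2}
$$
converges in law to $k^{-1}\sum_{j<k}(B_\alpha(j+1)-B_\alpha(j))^2$. This average tends to one in probability as $k\to\infty$, because the correlations of the increments of $B_\alpha$ vanish at large lags. Thus $\Lambda(1)$ is almost surely a function of $(A(t))_{t\ge1}$. By reversibility, it is also a function of $(A(t))_{t\le1}$.

If $A$ were Markov, $\Lambda(1)$ would be conditionally independent of itself given $A(1)$, and hence a function of $A(1)$. This is false, because $S$ is nondegenerate given $\alpha$. ∎
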